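# Nonparametric causal mediation analysis of binary outcomes with unmeasured mediator-outcome confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heteroskedasticity of the mediator is known to identify natural direct and indirect effects under unmeasured mediator-outcome confounding when the outcome model is linear. We treat binary outcomes and remove linearity. Suppose that risks are multiplicative and that the effect of a randomized exposure on the mediator varies independently of the confounder and the unexposed mediator value. We show that the natural direct risk ratio is then the reciprocal of the leading eigenvalue of an operator determined by the observed data law. The mediator-outcome curve and the confounding are unspecified. Under arbitrary interactions of the exposure with the mediator and the confounder, the same quantity is a positively weighted average of controlled direct risk ratios. A matrix of case counts estimates it at the $n^{-1/2}$ rate, with no smoothness of the mediator-outcome curve. We also establish two limits. For a normal baseline mediator, this rate is attainable when the exposure raises the mediator in some people and lowers it in others, whereas no polynomial rate is attainable under monotone effects with sub-Gaussian tails. Finally, identification fails on every scale other than the linear and exponential ones, including the logit and probit scales.

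KEY WORDS: Binary outcome; heteroskedasticity; natural direct effect; natural indirect effect; Perron-Frobenius theory; unmeasured confounding.

## 1 Introduction

The natural direct effect (NDE) and natural indirect effect (NIE) divide the effect of an exposure $A$ on an outcome $Y$ according to whether it passes through a mediator $M$ (Robins and Greenland, 1992; Pearl, 2001). Their usual identification requires that all common causes of $M$ and $Y$ be measured (Imai et al., 2010), which randomization of $A$ does not ensure.

Building on Fulcher et al. (2019), Sun and Ye (2020) showed that this requirement can be dropped. With covariates suppressed, their model is
$$
E(Y\mid A,M,U)=\theta_1M+\theta_2A+g(U),\qquad E(M\mid A,U)=\theta_3A+h(U), \tag{1.1}
$$
where $U$ is unmeasured and independent of $A$. Both natural effects are identified if $\mathrm{var}(M\mid A)$ depends on $A$. They motivated this condition by latent heterogeneity in the effect of $A$ on $M$.

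### 1.1 Motivation and related work

Model (1.1) is poorly suited to binary outcomes, and the resulting decomposition relies on a linear effect of the mediator. Sun and Ye (2020, Section 6.2) left the risk ratio scale open. They observed that the standard ratio-scale formulas (VanderWeele and Vansteelandt, 2010) use a homoskedastic normal mediator, which removes the source of identification. They also listed survival outcomes and multiple mediators as future work.

Identification by heteroskedasticity was developed by Lewbel (2012) and Tchetgen Tchetgen et al. (2021), among others. It has since been extended to several mediators (Wickramarachchi et al., 2023), to higher moments across environments (Kivva et al., 2025) and to causal graphs (Zou et al., 2026). In these works, finitely many coefficients describe the effect of the confounded variable. The same is true of methods that use exposure-by-covariate interactions as instruments (Ten Have et al., 2007; Zheng and Zhou, 2015). Ding and VanderWeele (2016) allow binary outcomes and nonlinear effects, but obtain bounds that depend on sensitivity parameters. D'Haultfœuille et al. (2024) allow a nonparametric outcome equation and an instrument with a direct effect. They assume a first stage that is monotone in a scalar error, and use a point at which its conditional distribution functions cross.

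We solve the risk ratio problem with an unspecified effect of the mediator. The price is an independence assumption on the latent effect heterogeneity, in place of the mean restriction in (1.1). Identification through a positive eigenfunction is an idea we take from asset pricing (Hansen and Scheinkman, 2009; Ross, 2015; Christensen, 2017; Escanciano et al., 2021). To our knowledge, the reduction of a confounded mediation problem to such an eigenproblem is new, as are the estimation and impossibility results below.

Section 2 gives the identification result and Section 3 the estimator. Section 4 shows that neither the direction of the heterogeneity nor the outcome scale can be left unrestricted. Sections 5 and 6 contain extensions and discussion. Proofs are in the Appendix.

## 2 Notation and assumptions

Let $A\in\{0,1\}$, $M\in\mathbb R$ and $Y\ge0$ with $E(Y)<\infty$. Let $M_a$ and $Y_{am}$ be the potential mediator and outcome, linked to the observed variables by consistency. Measured covariates are deferred to Section 5. As in Sun and Ye (2020), we assume for all $a,a',m$ that
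$$
A\perp U,\quad M_a\perp A\mid U,\quad Y_{am}\perp A\mid U,\quad Y_{am}\perp M\mid (A,U),\quad Y_{am}\perp M_{a'}\mid U. \tag{2.1}
$$
The natural effects on the ratio scale are
$$
\mathrm{NDE}=\frac{E(Y_{1,M_0})}{E(Y_{0,M_0})},\qquad \mathrm{NIE}=\frac{E(Y_{1,M_1})}{E(Y_{1,M_0})}.
$$

Our outcome model is
$$
E(Y_{am}\mid U)=\Lambda(m,U)^a f(m)\,g(U). \tag{2.2}
$$
Here $\Lambda,f,g$ are unspecified positive measurable functions, $\Lambda$ is bounded and $E\{g(U)\}<\infty$. Thus the mediator and the confounder act multiplicatively among the unexposed, and $\Lambda$ is the controlled direct risk ratio. The counterpart of (1.1) is the case of constant $\Lambda$.

Our mediator model is
$$
(U,M_1)\overset{d}{=}(U,M_0+D),\qquad D\perp (U,M_0), \tag{2.3}
$$
where $D$ has an unknown bounded density $k$. The joint law of $(U,M_0)$ is otherwise free. Model (2.3) holds if the individual effect $M_1-M_0$ is independent of $(U,M_0)$. It also holds if $M\mid A,U\sim N\{\theta_3A+h(U),\sigma_A^2\}$ with $\sigma_1>\sigma_0$. If the exposure reduces dispersion, the roles of the two arms can be exchanged.

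Let $p_a$ and $\varphi_a$ be the density and characteristic function of $M$ given $A=a$. We assume that $p_0>0$ and that $\varphi_0$ vanishes on no interval. Then $k$ is identified, because its characteristic function equals $\varphi_1/\varphi_0$ on a dense set.

### 2.1 Identification of mediation effects on the risk ratio scale

Define
$$
q_a(m)=p_a(m)E(Y\mid A=a,M=m),\qquad t(m)=q_0(m)/q_1(m).
$$
For binary $Y$, $q_a$ is the subdensity of the mediator among cases in arm $a$. Our heteroskedasticity condition concerns only the observed law:
$$
t \text{ is bounded and } t(m)\to0\text{ as }|m|\to\infty. \tag{2.4}
$$
In words, cases with extreme mediator values come predominantly from the exposed arm. Put $\bar g(m)=E\{g(U)\mid A=0,M=m\}$. If $\log\bar g$ and $\log\Lambda$ are bounded, (2.4) is equivalent to the same condition on $p_0/p_1$. It then holds, for example, for normal mediators with $\sigma_1>\sigma_0$.

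Write $K\phi=k*\phi$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathbb R)$. Consider the operator
$$
T\phi(z)=K(t\phi)(z)=\int k(z-m)\,t(m)\,\phi(m)\,dm. \tag{2.5}
$$
It is determined by the observed law.

To see its relevance, suppose that $\Lambda\equiv\lambda$ and put $u=\bar g p_0$. Then $q_0=fu$ and $q_1=\lambda fKu$. The unknown curve $f$ cancels from $t$, and $T(Ku)=Ku/\lambda$. So $1/\lambda$ is an eigenvalue of $T$ with a positive eigenfunction.

**Lemma 2.1.** *Under (2.1)–(2.4), $T$ is compact on $L^2(\mathbb R)$. Its spectral radius $r$ is positive and is an algebraically simple eigenvalue. There are almost everywhere positive $v,\ell\in L^2$ with $Tv=rv$, $T^*\ell=r\ell$ and $\langle\ell,v\rangle=1$.*

**Theorem 2.1.** *Under (2.1)–(2.4), the identified quantity $\lambda^*=1/r$ satisfies*
$$
\lambda^*=\frac{E\{\ell(M)g(U)\Lambda(M,U)\mid A=1\}}{E\{\ell(M)g(U)\mid A=1\}}. \tag{2.6}
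$$
*If $\Lambda$ is constant, then*
$$
\mathrm{NDE}=\frac1r,\qquad \mathrm{NIE}=r\,\frac{E(Y\mid A=1)}{E(Y\mid A=0)},\qquad f\propto \frac{q_1}{v}.
$$

A single binary exposure therefore identifies both natural effects and, up to scale, the entire mediator-outcome curve. When $\Lambda$ varies, the weights in (2.6) remain positive. Hence $\lambda^*=1$ under complete mediation, and $\lambda^*>1$ if the exposure directly raises risk at every $(m,U)$.

As an illustration, let the mediator be normal in each arm, $\Lambda$ constant and $\bar g$ log-linear. Then $u/Ku$ is a translate of $p_0/p_1$, so
$$
\mathrm{NDE}=\frac{\min_m q_1(m)/q_0(m)}{\min_m p_1(m)/p_0(m)},
$$
whatever the form of $f$.

## 3 Semiparametric inference

Let $Y$ be binary. We observe independent samples of sizes $n_0,n_1$ from the two arms, with $n=n_0+n_1$ and $n_a/n\to\alpha_a\in(0,1)$. Write $\hat E_a$ for the sample mean in arm $a$.

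### 3.1 An estimator based on case counts

Divide the line into intervals $I_j=[jh,(j+1)h)$, where from now on $h$ denotes a bin width with $h\asymp n^{-1/2}$. Let $N_{aj}$ be the number of cases in arm $a$ with $M\in I_j$. Given an estimate $\hat k$ of $k$, put
$$
\hat t_j=\frac{n_1+1}{n_0}\,\frac{N_{0j}}{N_{1j}+1},\qquad
\hat B_{ij}=\frac{\hat t_j}{h}\int_{I_i}\int_{I_j}\hat k(z-m)\,dm\,dz. \tag{3.1}
$$
The indices range over the finitely many bins with $N_{0j}>0$. Let $\hat r$ be the largest real part of an eigenvalue of $\hat B$, and set $\hat\lambda=1/\hat r$.

Adding one to the denominator is the classical correction of Chapman (1951). It is needed here because the bias of an uncorrected ratio would be of order $n^{-1/2}$.

We use the regularity condition
$$
t,v\text{ are absolutely continuous},\quad \int(t+|t'|)<\infty,\quad v'\in L^2,\quad v/q_1\text{ is bounded}. \tag{3.2}
$$
When $\Lambda$ is constant, $t$ and the shape of $v$ do not involve $f$, and $v/q_1\propto1/f$. All that (3.2) then asks of $f$ is that it be bounded away from zero.

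Define
$$
\omega=\ell v,\qquad \Gamma(y)=r^{-1}\int\ell(m+y)t(m)v(m)\,dm.
$$
The function $\omega$ is a probability density. We allow either of two first stages.

**(P) Parametric.** The density $k=k_\vartheta$ belongs to a finite-dimensional family that is differentiable in $L^2$ at the true $\vartheta$. We take $\hat k=k_{\hat\vartheta}$, where $\hat\vartheta$ is asymptotically linear. For normal $k$ and $E(M^4)<\infty$, one can use the between-arm differences in the mean and variance of $M$.

**(N) Nonparametric.** The Fourier transform of $\hat k$ is $(\hat\varphi_1/\hat\varphi_0)(s)$ for $|s|\le(\log n)^2$ and zero otherwise, where $\hat\varphi_a$ is the empirical characteristic function. We assume that:

- $E(M^2)<\infty$, and $\int tq_1^{-\eta}<\infty$ for some $\eta\in(0,1]$;
- $|\varphi_0(s)|\ge c_1(1+|s|)^{-c_2}$ and $|\varphi_1(s)/\varphi_0(s)|\le c_3e^{-c_4|s|}$ for positive constants $c_1,\dots,c_4$;
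- some $\gamma\in L^2$ solves $E\{\gamma(M+y)\mid A=0\}=\Gamma(y)$.

**Theorem 3.1.** *Assume (2.1)–(2.4), (3.2), and either (P) or (N). Then*
$$
\log\frac{\hat\lambda}{\lambda^*}
=\hat E_1\Big\{\frac{Y\omega(M)}{q_1(M)}\Big\}-\hat E_0\Big\{\frac{Y\omega(M)}{q_0(M)}\Big\}
-\langle\Gamma,\hat k-k\rangle+o_p(n^{-1/2}). \tag{3.3}
$$
*The first-stage term is asymptotically linear. Under (N),*
$$
\langle\Gamma,\hat k-k\rangle=\hat E_1\{\gamma(M)\}-\hat E_0\{K^*\gamma(M)\}+o_p(n^{-1/2}).
$$
*Consequently, $n^{1/2}\log(\hat\lambda/\lambda^*)$ converges to a centered normal law. When $k$ is known, its asymptotic variance is $\sum_a\alpha_a^{-1}(\int\omega^2/q_a-1)$.*

For constant $\Lambda$, the delta method gives the same conclusion for the NIE estimator $\hat r\hat E_1(Y)/\hat E_0(Y)$. If the limiting variance is positive, confidence intervals need no variance formula. One can split each arm into a fixed number of equal groups and apply a $t$ interval to the group estimates (Ibragimov and Müller, 2010).

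**Remark 3.1.** Under (N), the estimator uses no parametric model. For an example satisfying the conditions, let $p_0$ be standard Laplace, $k$ logistic with scale greater than one, and $\Lambda$ constant. Let $\log\bar g$ be bounded and Lipschitz, and let $\log f$ be any bounded measurable function. Then $t$, $t'$ and $q_1$ decay exponentially, and $\gamma=\Gamma-\Gamma''$.

## 4 Limits of identification and estimation

### 4.1 Monotone effects on the mediator

In model (1.1), any difference in variance suffices. With an unspecified $f$, the relevant question is whether $D$ takes both signs.

Fix $p_0$ as the standard normal density, and suppose that the bounded density $k$ is known. Let $\mathcal P$ be the class of binary-outcome models (2.1)–(2.3) with
$$
\Lambda\equiv\lambda\in[\tfrac12,2],\qquad \tfrac1{16}\le f\le\tfrac14,\qquad \tfrac12\le g\le2,\qquad \bar g\text{ 1-Lipschitz}.
$$

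**Theorem 4.1.**

*(i) If $\mathrm{pr}(D>0)>0$ and $\mathrm{pr}(D<0)>0$, every member of $\mathcal P$ satisfies (2.4) and (3.2). With $\hat k=k$, we have $\hat\lambda-\lambda=O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

*(ii) If $D$ has constant sign and is sub-Gaussian, there is $C<\infty$ such that every estimator $\tilde\lambda$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \mathrm{pr}\big\{|\tilde\lambda-\lambda|\ge e^{-C\sqrt{\log n}}\big\}\ge\tfrac12 .
$$

The lower bound in (ii) decreases more slowly than every power of $n$, although $\mathrm{var}(M\mid A=1)>\mathrm{var}(M\mid A=0)$. Thus an arbitrarily small group who respond in the opposite direction changes the attainable rate to $n^{-1/2}$. The constant in that rate depends on $k$.

### 4.2 Other link functions

Let $F$ be a twice continuously differentiable map from an open interval into $(0,1)$, with $F'>0$. In place of (2.2), consider
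$$
\mathrm{pr}(Y_{am}=1\mid U)=F\{\theta a+f(m)+g(U)\}, \tag{4.1}
$$
with $f$ and $g$ unspecified.

**Theorem 4.2.** *Suppose that $F(x)$ has neither of the forms $c_0+c_1x$ and $c_0+c_1e^{c_2x}$. Fix any $p_0$ and $k$ for which $p_0/p_1$ is bounded and vanishes at infinity. Then there are two models satisfying (2.1), (2.3) and (4.1), with these $p_0,k$ and with bounded $f,g$, that have the same observed law. One has no confounding and $\mathrm{NIE}\ne1$. In the other, the mediator has no effect on the outcome.*

Logit, probit and complementary log-log models therefore cannot in general establish that mediation is present when $f$ is unspecified. The exceptional links are those found by Gail et al. (1984) in their study of omitted covariates in randomized trials, and they arise here for the same reason.

## 5 Extensions

### 5.1 Covariates and multiple mediators

If the assumptions hold given measured covariates $X$, Theorem 2.1 applies within each stratum. Every unknown function may depend on $X$. When $\Lambda$ depends on $X$ alone,
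$$
E(Y_{1,M_0})=E\{E(Y\mid A=0,X)/r(X)\}.
$$
Theorem 3.1 applies separately to finitely many strata.

Lemma 2.1 and Theorem 2.1 also hold for $M\in\mathbb R^d$, provided $k$ is positive near the origin and $\varphi_0$ is nonzero on a dense set. The first condition supplies irreducibility, and the rest of the proof is unchanged. One binary exposure thus identifies the joint response surface of any number of mediators.

### 5.2 Survival outcomes

Suppose that the hazard at time $s$ under $(a,m)$, given $U$, is $\theta(s)a+f(s,m)+g(s,U)$. The indicator of survival beyond $s$ then satisfies (2.2) with $\Lambda=\exp\{-\int_0^s\theta\}$. If (2.4) holds for this indicator, Theorem 2.1 identifies the natural effects on survival at time $s$. Censoring is allowed whenever the survival function given $(A,M)$ remains identified.

## 6 Discussion

Latent heterogeneity in the effect of a randomized exposure can replace both sequential ignorability given measured variables and a parametric model for the effect of the mediator. For binary outcomes this is possible on the risk ratio scale, at the usual rate, when the heterogeneity has both signs and the stated regularity conditions hold.

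The substantive assumptions are the independence in (2.3) and the absence of multiplicative mediator-confounder interaction among the unexposed. Neither follows from randomization. Theorem 4.2 does not address logistic models with a parametric $f$. We have not studied efficiency, estimation with continuous covariates, or finite-sample performance.

## Appendix

Throughout, $\|\cdot\|$ is the $L^2$ norm or the associated operator norm, and $C,c$ are positive constants that may change between occurrences. We repeatedly use two bounds. First, $\|k*\phi\|\le\|k\|\,\|\phi\|_1$. Second, the Hilbert-Schmidt norm of $\phi\mapsto k*(t\phi)$ is $\|k\|\,\|t\|$.

### Proof of Lemma 2.1

Put $u=\bar gp_0$ and $w=q_1/f$. By (2.1)–(2.3), $q_0=fu$ and
$$
Ku(m)=p_1(m)E\{g(U)\mid A=1,M=m\},\qquad w(m)=p_1(m)E\{\Lambda(m,U)g(U)\mid A=1,M=m\}. \tag{A1}
$$
Thus $u\in L^1$ is positive and $0<w\le CKu$. In particular $w\in L^2$, $t>0$ and
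$$
tw=u. \tag{A2}
$$

Restricting $t$ to $[-R,R]$ in (2.5) gives a Hilbert-Schmidt operator. It differs from $T$ in norm by at most $\sup_{|m|>R}t(m)$. Hence $T$ is compact.

Next, $D$ takes both signs. If $D\ge0$ almost surely, then
$$
\int_{-\infty}^{-R}u\le C\sup_{m<-R}t(m)\int_{-\infty}^{-R}Ku\le C\sup_{m<-R}t(m)\int_{-\infty}^{-R}u,
$$
which contradicts (2.4) for large $R$. The case $D\le0$ is symmetric.

The continuous function $k*k$ is therefore positive on an interval on each side of zero. The additive semigroup generated by two such intervals is $\mathbb R$, so $\sum_jk^{*j}>0$ everywhere. Suppose that $S$ and $S^c$ both have positive measure and that the kernel of $T$ vanishes almost everywhere on $S^c\times S$. Since $t>0$, all powers of $K$ would preserve support in $S$, which is impossible. So $T$ is irreducible, and so is $T^*$.

We now use the Jentzsch theorem (Schaefer, 1974, Theorems V.5.2 and V.6.6). A compact irreducible integral operator on $L^2$ with nonnegative kernel has positive spectral radius, and the corresponding eigenspace is spanned by an almost everywhere positive function. This gives $v$ and $\ell$. Finally, $(T-r)\phi=v$ would imply $\langle\ell,v\rangle=0$. Hence $r$ is algebraically simple. ∎

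### Proof of Theorem 2.1

By (A2), $Tw=Ku$. Pairing with $\ell$ gives $r\langle\ell,w\rangle=\langle\ell,Ku\rangle$. By (A1), this is (2.6).

If $\Lambda\equiv\lambda$, then $\lambda=1/r$ and $Tw=w/\lambda=rw$. Thus $w\propto v$ and $f\propto q_1/v$. Under (2.1),
$$
E(Y_{a,M_{a'}})=\lambda^aE\{f(M_{a'})g(U)\}=\lambda^{a-a'}E(Y\mid A=a'),
$$
which gives both natural effects. ∎

### Proof of Theorem 3.1

Put
$$
Q_{aj}=\int_{I_j}q_a,\qquad \hat Q_{aj}=\frac{N_{aj}}{n_a},\qquad t_j=\frac{Q_{0j}}{Q_{1j}},\qquad W_j=\frac{(n_1+1)Q_{1j}}{N_{1j}+1}.
$$
Let $t_h$ and $\hat t$ be the step functions with values $t_j$ and $\hat t_j$. Since $t_j$ is a weighted average of $t$ over $I_j$,
$$
|t-t_j|\le\int_{I_j}|t'|\ \text{ on } I_j,\qquad \sum_jt_j=O(h^{-1}).
$$

For $B\sim\mathrm{Bin}(N,Q)$, we use the standard bounds
$$
\|B-NQ\|_{L^8}\le C(1+NQ)^{1/2},\qquad \|(B+1)^{-1}\|_{L^8}\le C(1+NQ)^{-1}.
$$
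By Hölder's inequality, for $i\in\{1,2\}$ and $|N'-N|\le2$,
$$
\Big\|\frac{N'Q}{B+i}-1\Big\|_{L^4}\le C(1+NQ)^{-1/2}. \tag{A3}
$$
Direct summation also gives $E(W_j)=1-(1-Q_{1j})^{n_1+1}$.

*Step 1: consistency of $\hat t$.* By Jensen's inequality within each bin,
$$
\beta_n:=h\sum_j\frac{t_j}{1+n_1Q_{1j}}\le\int\frac{t}{1+n_1hq_1}+h\int|t'|.
$$
Thus $\beta_n\to0$ by dominated convergence, and $\beta_n=O(n^{-\eta/2})$ under (N). We have
$$
\hat t_j-t_j=(\hat Q_{0j}-Q_{0j})\frac{n_1+1}{N_{1j}+1}+t_j(W_j-1).
$$
Independence of the arms and the binomial bounds give $E(\hat t_j-t_j)^2\le Ct_j/(1+n_1Q_{1j})$. Also $\|t_h-t\|^2\le Ch$. Therefore
$$
E\|\hat t-t\|^2\le C(\beta_n+h). \tag{A4}
$$

*Step 2: expansion after smoothing.* Define the bounded $L^2$-valued function
$$
\psi(m)=k(\cdot-m)\,v(m)/q_1(m).
$$
We show that, in $L^2$,
$$
K\{v(\hat t-t)\}=\hat E_0\{Y\psi(M)\}-\hat E_1\{Y\psi(M)t(M)\}+o_p(n^{-1/2}). \tag{A5}
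$$
The two sample means have the same expectation, so (A5) is $O_p(n^{-1/2})$.

Let $\psi_j=Q_{1j}^{-1}\int_{I_j}\psi q_1$, with step function $\psi_h$. The left side of (A5) equals $\sum_j\psi_j\hat Q_{0j}W_j-\int\psi q_0$. Write
$$
\hat Q_{0j}W_j=Q_{0j}+(\hat Q_{0j}-Q_{0j})-t_j(\hat Q_{1j}-Q_{1j})+(\hat Q_{0j}-Q_{0j})(W_j-1)+Q_{0j}G_j(N_{1j}),
$$
where
$$
G_j(N)=\frac{(n_1+1)Q_{1j}}{N+1}-2+\frac{N}{n_1Q_{1j}}.
$$
We treat the five terms in order.

The first leaves the bias
$$
\sum_j\psi_jQ_{0j}-\int\psi q_0=\int(\psi_h-\psi)(t-t_h)q_1.
$$
Its norm is at most $h\int|t'|e_h$, where $e_h(m)$ is the average of $\|\psi_h-\psi\|q_1$ over the bin containing $m$. Since $q_1\le\sup k$, the functions $e_h$ are uniformly bounded. They tend to zero almost everywhere by Lebesgue differentiation. The bias is therefore $o(h)$.

The second and third terms give the centered sample means of $Y\psi_h$ and $-Y\psi_ht_h$. These functions converge boundedly and almost everywhere to $Y\psi$ and $-Y\psi t$. Replacing them by their limits costs $o_p(n^{-1/2})$ and yields the leading terms of (A5).

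For the fourth term, condition on the exposed arm. Its sum against $\psi_j$ is a centered sample mean. By (A3), its expected squared norm is at most
$$
\frac C{n_0}\sum_j\frac{Q_{0j}}{1+n_1Q_{1j}}\le\frac C{n^2}\sum_jt_j=o(n^{-1}).
$$

For the fifth, let $S=\sum_j\psi_jQ_{0j}G_j(N_{1j})$. Since $E\{G_j(N_{1j})\}=-(1-Q_{1j})^{n_1+1}$,
$$
\|E(S)\|\le C\sum_jt_jQ_{1j}e^{-n_1Q_{1j}}\le \frac{C\beta_n}{n_1h}=o(n^{-1/2}).
$$
Adding one exposed case to a bin that holds $B$ others changes $G_j$ by
$$
\frac1{n_1Q_{1j}}\Big\{1-\frac{n_1Q_{1j}}{B+1}\cdot\frac{(n_1+1)Q_{1j}}{B+2}\Big\}.
$$
Apply the Efron-Stein inequality, omitting one exposed observation at a time, and use (A3) with $B\sim\mathrm{Bin}(n_1-1,Q_{1j})$. This gives
$$
E\|S-E(S)\|^2\le C\sum_j\frac{t_j^2Q_{1j}}{n_1(1+n_1Q_{1j})}\le\frac C{n^2}\sum_jt_j=o(n^{-1}).
$$
This proves (A5).

*Step 3: the eigenvalue.* Let $\Pi$ be the orthogonal projection onto step functions on the bins. The nonzero eigenvalues of $\hat B$ are those of $\hat T\phi=\Pi\{\hat k*(\hat t\phi)\}$. Put
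$$
\Delta=\hat T-T,\qquad \epsilon_n=\|\hat k-k\|,\qquad \delta_n=\|(\Pi-I)T\|+\|\hat t-t\|.
$$
Then $\|\Delta\|=O_p(\epsilon_n+\delta_n)$.

Under (P), $\epsilon_n=O_p(n^{-1/2})$, and $\delta_n=o_p(1)$ by compactness of $T$ and (A4). Under (N), Step 4 shows that $\epsilon_n=O_p\{n^{-1/2}(\log n)^C\}$. Moreover, $\|(\Pi-I)T\|\le h\|k'\|\,\|t\|$, so $\delta_n=O_p(n^{-c})$. In either case,
$$
(\epsilon_n+\delta_n)(\epsilon_n+n^{-1/2})=o_p(n^{-1/2}). \tag{A6}
$$

The eigenvalue $r$ is simple, and the remaining spectrum of $T$ has real part bounded away from $r$. We use the standard perturbation result for such an eigenvalue (Kato, 1966, Section IV.3). For small $\|\Delta\|$, $\hat T$ has exactly one eigenvalue near $r$, and it has the largest real part. It is real because $\hat T$ is real. Its left eigenvector, normalized by $\langle\hat\ell,v\rangle=1$, satisfies $\|\hat\ell-\ell\|\le C\|\Delta\|$. Hence
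$$
\hat r-r=\langle\hat\ell,\Delta v\rangle=\langle\ell,\Delta v\rangle+O(\|\Delta\|\,\|\Delta v\|). \tag{A7}
$$

Now
$$
\Delta v=r(\Pi-I)v+\Pi K\{v(\hat t-t)\}+\Pi\{(\hat k-k)*(tv)\}+\Pi[(\hat k-k)*\{v(\hat t-t)\}].
$$
The four norms are $O(h)$, $O_p(n^{-1/2})$, $O(\epsilon_n)$ and $O(\epsilon_n\delta_n)$. By (A6), both the remainder in (A7) and the fourth term are $o_p(n^{-1/2})$. The first term contributes
$$
r\langle(I-\Pi)\ell,(\Pi-I)v\rangle=o(h).
$$
Removing $\Pi$ from the second term costs $\|\Pi\ell-\ell\|O_p(n^{-1/2})=o_p(n^{-1/2})$. Removing it from the third costs at most $Ch\epsilon_n\|(tv)'\|_1$. The last norm is finite because $v$ is bounded, $t'\in L^1$ and $t,v'\in L^2$.

Finally, $tK^*\ell=r\ell$ gives $\langle\ell,\psi(m)\rangle=r\omega(m)/q_0(m)$, which is bounded. Also $\langle\ell,(\hat k-k)*(tv)\rangle=r\langle\Gamma,\hat k-k\rangle$. Substituting (A5) in (A7), we obtain
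$$
\frac{\hat r}{r}-1=\hat E_0\Big(\frac{Y\omega}{q_0}\Big)-\hat E_1\Big(\frac{Y\omega}{q_1}\Big)+\langle\Gamma,\hat k-k\rangle+o_p(n^{-1/2}). \tag{A8}
$$

*Step 4: the first stage.* Under (P), asymptotic linearity of $\langle\Gamma,\hat k-k\rangle$ follows from the delta method, since $\Gamma\in L^2$.

Under (N), put $s_n=(\log n)^2$ and $\kappa=\varphi_1/\varphi_0$. Integrating the derivative of $\hat\varphi_a-\varphi_a$, and using $E(M^2)<\infty$, gives
$$
\sup_{|s|\le s_n}|\hat\varphi_a(s)-\varphi_a(s)|=O_p(s_nn^{-1/2}).
$$
The lower bound on $|\varphi_0|$ and the decay of $\kappa$ now give the rate for $\epsilon_n$ used above. They also give, uniformly on $|s|\le s_n$,
$$
\varphi_0(\hat\varphi_1/\hat\varphi_0-\kappa)=\hat\varphi_1-\kappa\hat\varphi_0+O_p\{n^{-1}(\log n)^C\}.
$$
The Fourier transform of $\Gamma$ is that of $\gamma$ multiplied by $\overline{\varphi_0}$. Let $\gamma_n$ be the projection of $\gamma$ onto frequencies $|s|\le s_n$. Parseval's identity yields
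$$
\langle\Gamma,\hat k-k\rangle=\hat E_1\{\gamma_n(M)\}-\hat E_0\{K^*\gamma_n(M)\}+o_p(n^{-1/2}),
$$
since higher frequencies contribute $O(e^{-cs_n})$.

The two sample means have equal expectations. Furthermore, $\gamma_n\to\gamma$ in $L^2$, $p_1$ is bounded, and $K^*\gamma_n\to K^*\gamma$ uniformly. We may therefore replace $\gamma_n$ by $\gamma$ at a cost of $o_p(n^{-1/2})$.

The right side of (A8) is thus $O_p(n^{-1/2})$. Taking logarithms gives (3.3), and the central limit theorem completes the proof. ∎

### Proof of Theorem 4.1

Define the Markov operator
$$
P\phi(z)=E\{\phi(M_0)\mid M_0+D=z\}=K(\phi p_0)(z)/p_1(z). \tag{A9}
$$
Since $p_0$ is standard normal, $p_1(z)\ge ce^{-z^2}$. Also $E(e^{M_0^2/4}\mid M_0+D=z)\le1/p_1(z)$. Jensen's inequality then gives
$$
E(|M_0|\mid M_0+D=z)\le C(1+|z|). \tag{A10}
$$

*Part (i).* We have $p_0(z-y)/p_0(z)=e^{zy-y^2/2}$, and $D$ takes both signs. Hence $p_1(z)\ge cp_0(z)e^{c|z|}$. Normalize $v=Ku$, so that $t=u/(\lambda v)$.

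Over $\mathcal P$, $|u'(m)|\le C(1+|m|)u(m)$. By (A10), the same bound holds for $v$. Therefore, uniformly over $\mathcal P$,
$$
t(m)+|t'(m)|\le C(1+|m|)e^{-c|m|},\qquad \|v'\|\le C,\qquad v/q_1\le C,\qquad q_1\ge cp_1.
$$
This proves (2.4) and (3.2). With these bounds, Steps 1–3 above give $\|\Delta\|=o_p(1)$ and $\|\Delta v\|=O_p(n^{-1/2})$ uniformly. For the bias in Step 2, the bound $O(h)$ suffices.

The operator $T$ depends only on $(\lambda,\bar g)$. By the Arzelà-Ascoli theorem and the displayed envelope, these operators form a norm-compact set. Each has a simple leading eigenvalue, so the perturbation constants can be chosen uniformly. Equation (A7) proves (i).

*Part (ii).* By reflection, assume $D\ge0$. Choose $R=C\sqrt{\log n}$ so that $\mathrm{pr}(|M|>R\mid A=1)\le n^{-2}$, and put $J=[-R-1,R+1]$. We construct a Lipschitz function $\rho$ that is an eigenfunction of $P$ on $[-R,R]$.

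The chain with transition operator $P$ is nonincreasing. Fix $0<d_1<d_2$ with $\mathrm{pr}(d_1<D\le d_2)>0$. For $y,y'\in[0,d_2]$,
$$
p_0(z-y)/p_0(z-y')\le Ce^{d_2|z|}.
$$
From any point of $J$, the chain therefore falls by more than $d_1$ with probability at least $e^{-CR}$. At most $|J|/d_1+1$ such falls can start in $J$. Hence the expected exit time from $J$ is at most $e^{CR}$.

Put $b_i=\sup_{z\in J}P^i1_J(z)$. This sequence is nonincreasing and submultiplicative. By Markov's inequality it is at most $1/2$ for some $i\le e^{CR}$. Thus $\sum_{i\ge0}b_i\le e^{CR}$.

Let $\mathcal B$ be the Banach space of continuously differentiable functions on $(-\infty,R+1]$ that vanish to the left of $J$, with norm $\|\phi\|_\infty+\|\phi'\|_\infty$. The operator $P$ preserves $\mathcal B$. Differentiating (A9) gives
$$
(P\phi)'(z)=P\phi'(z)-\mathrm{cov}\{\phi(M_0),M_0\mid M_0+D=z\}.
$$
By (A10) and induction,
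$$
\|(P^i\phi)'\|_\infty\le b_i\|\phi'\|_\infty+CR\sum_{j<i}b_jb_{i-1-j}\|\phi\|_\infty.
$$
So $H=\sum_{i\ge0}P^i$ converges as an operator on $\mathcal B$, with norm at most $e^{CR}$.

Take $\chi\in\mathcal B$ with norm at most 3 and $\chi=1$ on $[-R,R+1]$. For $\epsilon=e^{-C'R}$ with $C'$ large, the contraction mapping theorem gives a solution of
$$
\xi=\epsilon H\{\chi(1+\xi)\}
$$
with norm at most $1/2$. Put $\rho=1+\xi$, extended as a constant beyond $R+1$. Then $\rho$ is 1-Lipschitz and takes values in $[1/2,3/2]$. Since $\rho-P\rho=\epsilon\chi\rho$ on $(-\infty,R+1]$, we have $P\rho=(1-\epsilon)\rho$ on $[-R,R]$.

Now take $U=M_0$ and compare two members of $\mathcal P$:
$$
(\lambda,f,g)=\Big(1,\frac18,1\Big)\qquad\text{and}\qquad(\lambda,f,g)=\Big(\frac1{1-\epsilon},\frac1{8\rho},\rho\Big).
$$
They have the same mediator distributions. In both, the observed risk is $1/8$ throughout the control arm and on $[-R,R]$ in the exposed arm. The total variation distance between the two sample laws is therefore at most $n^{-1}$. The values of $\lambda$ differ by at least $\epsilon$, so the two-point testing bound proves (ii). ∎

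### Proof of Theorem 4.2

Suppose that, for every $\theta$, all the points $(F(x),F(x+\theta))$ were collinear. Then $F'(x+\theta)/F'(x)$ would be constant in $x$. It would follow that $F''/F'$ is constant, so that $F$ has one of the excluded forms. Hence there are $\theta,x_1,x_2,x_3$ for which the points $(F(x_i),F(x_i+\theta))$ form a nondegenerate triangle.

For small $y$, put
$$
\bar F_a(y)=\frac13\sum_{i=1}^3F(x_i+a\theta+y).
$$
These functions are continuous and strictly increasing, and $(\bar F_0(0),\bar F_1(0))$ is the centroid of the triangle. Let $b$ be a measurable function with small supremum norm. With $P$ as in (A9), define
$$
f=\bar F_1^{-1}\{\bar F_1(0)+Pb\}.
$$

In the first model, use this $f$, and let $g(U)$ be uniform on $\{x_1,x_2,x_3\}$ and independent of $(M_0,D)$. There is no confounding. The observed risks in the two arms are $\bar F_0\{f(m)\}$ and $\bar F_1(0)+Pb(m)$.

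In the second model, set the mediator curve to zero and take $U=(M_0,i)$ and $g(U)=x_i$. Given $M_0=m$, draw $i$ according to the barycentric coordinates of
$$
\big(\bar F_0\{f(m)\},\ \bar F_1(0)+b(m)\big).
$$
This point lies inside the triangle for every $m$ when $b$ is small. Take $D$ independent of $U$. The observed risks are again $\bar F_0\{f(m)\}$ and $\bar F_1(0)+Pb(m)$. The observed laws therefore agree, and the mediator has no effect in the second model.

In the first model,
$$
E(Y_{1,M_1})-E(Y_{1,M_0})=\int (Pb)(p_1-p_0)=\int b\,p_0\{1-K^*(p_0/p_1)\}.
$$
By dominated convergence, $K^*(p_0/p_1)$ vanishes at infinity. Taking $b$ to be a small nonzero multiple of the indicator of a sufficiently distant half-line makes the last integral nonzero. ∎
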